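# Limits of Robust Key Agreement under Random Errors

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the random-error model of robust key agreement due to Chan, Cai and Grant. Two parties exchange $n$ bits to agree on a key, which need not be secret. An adversary divides a budget of $\tau n$ randomly placed bit flips among the rounds, where $0<\tau<1/2$. We prove that the two-round capacity equals the Shannon bound $1-h(\tau)$ if and only if the reply uses at least a fraction $h(\tau)$ of the links. Just past this threshold, the loss grows as the $3/2$ power of the excess noise, up to logarithmic factors. The same outer bound shows that two rounds cannot attain the Shannon bound against an adversary who sees the messages and chooses the flips, even with a shared secret of $o(n)$ bits. It also shows that if both parties use equally many links, then attaining the bound under random errors requires at least $4\log_2\frac1{1-2\tau}-7$ rounds.

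## I. INTRODUCTION

Randomized distributed algorithms often need a seed that is identical at every site but need not be hidden. The amount of such common randomness that two parties can generate is a classical subject when the statistics of their sources or channels are known [2], [3]. There are also bounds for compound sources with a noiseless one-way link [4], and specially constructed sources for which every additional round helps [5].

Chan, Cai and Grant [1] asked what can be done when one adversary spreads a single error budget over both directions. In their random-error model, Eve decides how many bits to attack in each round, but not which ones. They gave a two-round scheme in which Bob discards Alice's message if he cannot decode it. He then knows that Eve has little budget left, and replies at a higher rate. They gave no outer bound for this model, and we know of no later improvement of their inner bound.

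This paper asks how far that scheme can be improved. Since Eve may spread her errors evenly, no scheme exceeds the Shannon bound $1-h(\tau)$. For two rounds, we find exactly when this bound is the capacity, and the exponent with which the capacity departs from it. We also show that a short shared secret does not reduce arbitrary attacks to random ones in terms of capacity. Finally, when the parties use equally many links, no fixed number of rounds attains the bound at every noise level.

The obstruction is as follows. To meet the Shannon bound, Alice must signal at full rate for noise level $\tau$. If Eve raises the forward noise by $\delta$ and lowers the backward noise to compensate, the sum of the two channel capacities grows by only $O(\delta^2)$. However, Alice's code now behaves like uncoded data. We show that the key must then determine almost all of Bob's received word, and the reply may be too short for this.

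Two known ideas lie behind this argument. Peleg, Sanderovich and Shamai [6], building on the output statistics of good codes [7], showed that a capacity-achieving code gives no extrinsic information beyond its noise threshold. For an uncoded binary symmetric source, extracting all the mutual information is known to require the full Slepian–Wolf rate [2], [8]. Our Lemma 2 combines these effects quantitatively, for arbitrary input distributions and in the presence of further interaction.

Section II describes the model. Section III states the two-round result and gives the schemes. Section IV proves the outer bound, and Section V applies it to stronger adversaries and to more rounds.

*Notations:* The $i^{th}$ entry of a vector $\mathbf x$ is $x^i$. Logarithms are to base 2, and $h$ is the binary entropy function. We write $\bar h(x)=h(\min(x,1/2))$ and

$$c(x)=1-h(x)=\frac1{\ln2}\sum_{k\ge1}\frac{(1-2x)^{2k}}{2k(2k-1)}.\tag{1}$$

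The binary divergence satisfies the standard bounds

$$\max\left(2,\frac1{2\max(a,b)}\right)(a-b)^2\le D(a\|b)\le\frac{2(a-b)^2}{b(1-b)}.\tag{2}$$

## II. PROBLEM FORMULATION

Alice and Bob speak alternately for $w$ rounds. Round $j$ uses $n_j$ single-bit links, and $n=\sum_jn_j$. The sender transmits $\mathbf x_j$, which may depend on private randomness and on the words received so far. The other party receives $\hat{\mathbf x}_j=\mathbf x_j\oplus\mathbf z_j$. At the end, Alice and Bob compute keys $K_1$ and $K_2$ from the words that each has sent and received.

In a *random attack*, Eve fixes integers $0\le t_j<n_j/2$ with $\sum_jt_j\le t$. Each $\mathbf z_j$ is then drawn independently and uniformly from the Hamming ball of radius $t_j$. We consider the limit

$$n_j/n\to\lambda_j>0,\qquad t/n\to\tau\in(0,1/2).$$

For $w=2$, with Alice speaking first, this is the model of [1, Section IV], normalized so that $\lambda_1+\lambda_2=1$.

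*Definition 1:* A rate $R$ is admissible if there is a sequence of schemes such that, uniformly over all attacks, $\Pr(K_1\ne K_2)\to0$ and $H(K_1\mid K_1=K_2)\ge nR-o(n)$. The capacity $\mathcal R$ is the supremum of the admissible rates.

In our outer bounds, we also allow the encoders and keys to depend on a shared secret of $o(n)$ bits.

It is convenient to work with memoryless noise. For $\mathbf u=(u_1,\dots,u_w)\in[0,1/2]^w$, the *memoryless attack* $\mathbf u$ applies a binary symmetric channel BSC$(u_j)$ in round $j$. Call $\mathbf u$ *feasible* if $\sum_j\lambda_ju_j\le\tau$. Call it *strictly feasible* if this inequality is strict and every $u_j<1/2$.

*Lemma 1:*

1) If a sequence of schemes shows that $R$ is admissible, then under each strictly feasible memoryless attack, $H(K_i)\ge nR-o(n)$ for $i=1,2$, and $H(K_1|K_2)+H(K_2|K_1)=o(n)$.

2) Suppose that a sequence of schemes has the following property for some $\kappa>0$ and all large $n$. Under every memoryless attack with $\sum_jn_ju_j\le t$, there is an event $\mathcal G$ of probability at least $1-2^{-\kappa n}$ on which $K_1=K_2$, and $\Pr(\mathcal G,K_1=k)\le2^{-nR}$ for all $k$. Then $R$ is admissible.

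*Proof:* 1) Let $\mathbf z$ be BSC$(u)$ noise of length $m$, where $0<u<1/2$ (the case $u=0$ is trivial). A word of weight $k$ has probability $a_k=u^k(1-u)^{m-k}$, which decreases in $k$. Draw $U$ uniformly from $(0,a_{|\mathbf z|})$, and let $r$ be the largest $k\le m$ with $a_k>U$. Given $r$, the vector $\mathbf z$ is uniform on the ball of radius $r$. Also $\Pr(r\ge|\mathbf z|+s)\le(u/(1-u))^s$, so $r/m\to u$ in probability.

Hence, with probability $1-o(1)$, the radii of the $w$ rounds define a permitted random attack. Conditioning on the radii and on whether $K_1=K_2$ gives the first claim. The second is Fano's inequality, since each key takes at most $2^{n+o(n)}$ values.

2) Condition a random attack on the weights $k_j=|\mathbf z_j|$. The resulting law is at most $(n+1)^w$ times the law under the memoryless attack $u_j=k_j/n_j$, because $k_j$ is the most likely weight under that attack. So the corresponding event $\mathcal G$ has probability $1-o(1)$, and given $\mathcal G$ the key has entropy at least $nR-O(\log n)$. Conditioning does not increase entropy, and the claim follows. ∎

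## III. TWO-ROUND KEY AGREEMENT

In this section $w=2$. For $\tau<\lambda_2/2$, the proof of [1, Theorem 4] gives

$$\mathcal R\ge\max_\xi\min\left(\lambda_1c(\xi)+\lambda_2c\Big(\frac\tau{\lambda_2}\Big),\ \lambda_2c\Big(\frac{\tau-\lambda_1\xi}{\lambda_2}\Big)\right).\tag{3}$$

Our main result is the following.

*Theorem 1:* Let $w=2$, $0<\tau<1/2$ and $g=h(\tau)-\lambda_2$.

1) If $g\le0$, then $\mathcal R=1-h(\tau)$.

2) If $g>0$, then $\mathcal R<1-h(\tau)$.

3) For each fixed $\lambda_2$ there are $\kappa_1,\kappa_2>0$ such that, for all sufficiently small $g>0$,

$$\kappa_1\left(\frac g{\log(1/g)}\right)^{3/2}\le1-h(\tau)-\mathcal R\le\kappa_2\,g^{3/2}.$$

4) For fixed $\tau$ and $\lambda_2\to0$, we have $\mathcal R=\lambda_1c(\tau/\lambda_1)+O(\lambda_2^2)$.

The rate $\lambda_1c(\tau/\lambda_1)$ is what Alice achieves by sending a key directly. The Shannon bound exceeds it by $\lambda_2\log(2-2\tau)+O(\lambda_2^2)$. Thus part 4 says that a short reply yields none of this first-order gain.

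We prove the lower bounds on $\mathcal R$ here and the upper bounds in Section IV. We use two standard properties of random linear codes [9], [10]. Let $\xi<1/2$.

- At any rate below $c(\xi)$, there are a code and a decoder with exponentially small maximal error probability on every BSC$(u)$ with $u\le\xi$.
- At any rate above $h(\xi)$, there is a linear syndrome from which BSC$(u)$ noise, $u\le\xi$, can be recovered with exponentially small error probability.

A syndrome of rate 1 determines the noise at any noise level.

### A. Examples

*Example 1:* Let $\lambda_1=\lambda_2=1/2$ and $\tau=0.11$, so that $h(\tau)$ is slightly below $1/2$. Sending a key directly in each direction gives rate $c(0.22)\approx0.240$. The bound (3) is approximately $0.316$.

Suppose instead that Alice sends a few known pilot bits, followed by uncoded random bits. Bob estimates the forward noise $u$, and so knows that the backward noise is at most $v=0.22-u$. His reply can carry $c(v)$ bits per link. He spends $h(u)$ of these on a syndrome of his received word, and the rest on fresh random bits. There is room for the syndrome, since $h(u)+h(v)\le2h(0.11)<1$. The received word and the fresh bits form a key of rate

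$$\tfrac12\big(1+c(v)-h(u)\big)=\tfrac12\big(c(u)+c(v)\big)\ge c(0.11)\approx0.500.$$

The next example shows that the capacity is positive for every $\tau<1/2$, including the range where (3) does not apply.

*Example 2:* Fix a small $\eta>0$. Each party sends pilots and a random message encoded for BSC$(\tau+2\eta)$. Bob selects Alice's message as the key if his noise estimate is at most $\tau+\eta$, and his own message otherwise. He includes this decision in his codeword. Alice decodes and follows the decision if her estimate is at most $\tau+\eta$, and otherwise selects her own message.

The two estimates both exceed $\tau+\eta$ only with exponentially small probability. Lemma 1 therefore gives $\mathcal R\ge\min(\lambda_1,\lambda_2)\,c(\tau)$.

### B. Generalization

When the reply cannot hold the whole syndrome, Alice can encode part of her block. Bob discards this part if the noise is too high, as in [1].

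Assume $\tau<\lambda_2/2$, and write $\lambda_1=\mu+\phi$ with $\mu>0$ and $\phi\ge0$. For $u\in\mathcal U=[0,\min(1/2,\tau/\lambda_1)]$, define

$$C_2(u)=\lambda_2c\Big(\frac{\tau-\lambda_1u}{\lambda_2}\Big),\qquad\Psi(u)=\mu c(u)+C_2(u).$$

*Theorem 2 (Inner bound):* Suppose that $\tau<\lambda_2/2$ and $\Psi\ge\mu$ on $\mathcal U$. Then for every $\xi\in(0,1/2)$,

$$\mathcal R\ge\min\left(\phi c(\xi)+\min_{u\in\mathcal U}\Psi(u),\ \min_{u\in\mathcal U,\,u\ge\xi}\Psi(u)\right),\tag{4}$$

where an empty minimum is $+\infty$.

*Proof:* Fix $0<\mu'<\mu$ and then a small $\eta>0$. Consider a memoryless attack $(u,v)$ with $n_1u+n_2v\le t$. Each failure mentioned below has exponentially small probability, uniformly in $(u,v)$.

Alice sends $\eta n$ zeros and a uniform word $\mathbf s$ of length $\mu'n$. She also sends a uniform message $M$ of $n\phi(c(\xi)-\eta)$ bits, encoded on $\phi n$ links for BSC$(\xi)$.

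Bob rounds the fraction of flipped zeros to the nearest point $\hat u$ of a fixed finite $\eta$-net of $\mathcal U$. Unless the estimate fails, $|\hat u-u|\le3\eta$, and hence

$$v\le(\tau-\lambda_1\hat u)/\lambda_2+O(\eta)<1/2.$$

He sends $\hat u$ by repetition on $\eta n$ links. His other links reliably carry $n(C_2(\hat u)-\eta')$ bits, where $\eta'\to0$ as $\eta\to0$, uniformly in $\hat u$. He fills them with a syndrome of his received word $\hat{\mathbf s}$, of length $n(\mu'h(\hat u)+\eta')$, followed by fresh uniform bits $F$.

The hypothesis $\Psi\ge\mu$ says that $\mu h(u)\le C_2(u)$ on $\mathcal U$. Hence

$$C_2(\hat u)-\mu'h(\hat u)\ge(1-\mu'/\mu)\,C_2(0)>0,$$

so the syndrome fits when $\eta$ is small. Alice subtracts the syndrome of $\mathbf s$, recovers the noise, and so obtains $\hat{\mathbf s}$.

The key is $(\hat u,\hat{\mathbf s},F)$, with $M$ appended if $\hat u\le\xi-3\eta$. Both parties know it unless the estimate or a decoder fails. Given $\hat u$, the strings $\hat{\mathbf s}$, $F$ and $M$ are independent and uniform. The first two have total length $n(\mu'c(\hat u)+C_2(\hat u)-2\eta')$. Apply Lemma 1, then let $\eta\to0$ and $\mu'\to\mu$. ∎

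*Proof of Theorem 1 (lower bounds on $\mathcal R$):* Let $\ell=h'(\tau)>0$. We have $c(x)=c(\tau)-\ell(x-\tau)+D(x\|\tau)$. Applying this to both terms of $\Psi$ and using (2),

$$\Psi(u)\ge(1-\phi)c(\tau)+\phi\ell(u-\tau)+2\mu(u-\tau)^2.\tag{5}$$

If $g\le0$, then $2\tau<h(\tau)\le\lambda_2$ and $c(\tau)\ge\lambda_1$. Taking $\phi=0$ gives $\Psi\ge c(\tau)\ge\mu$, so $\mathcal R\ge c(\tau)$.

For fixed $\lambda_2$ and small $g>0$, we still have $\tau<\lambda_2/2$. Take

$$\phi=2g/h(\tau),\qquad\xi=\tau+\sqrt{\phi/(2\mu)}.$$

Then $(1-\phi)c(\tau)=\mu+g$, and (5) gives $\Psi\ge(1-\phi)c(\tau)-\phi^2\ell^2/(8\mu)\ge\mu$. The first term in (4) is at least

$$c(\tau)-\phi\ell(\xi-\tau)-\phi^2\ell^2/(8\mu)=c(\tau)-O(g^{3/2}).$$

By (5), the second is at least $(1-\phi)c(\tau)+\phi\ge c(\tau)$.

For part 4, direct transmission and Lemma 1 give $\mathcal R\ge\lambda_1c(\tau/\lambda_1)$. ∎

## IV. OUTER BOUNDS

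### A. An Information Inequality

The following lemma concerns a single round. In applications, $S$ and $V$ are what the sender and receiver know before that round, and $K$ is the receiver's final key. All the variables take finitely many values.

*Lemma 2:* Let $0<p<q<1/2$, $\delta=q-p$ and $\epsilon=1-2q$. Let $\mathbf x\in\{0,1\}^m$ be a function of $S$. Let $\mathbf x'$ and $\mathbf y$ be the outputs of BSC$(p)$ and BSC$(q)$ on input $\mathbf x$, each with noise independent of $(S,V)$. For any $K$ jointly distributed with $(S,V,\mathbf y)$, define $\Delta$, $L$ and $\Gamma$ by

$$m\Delta=m-H(\mathbf x'|V)+I(S;K|V,\mathbf y),$$

$$mL=I(S;\mathbf y|K,V),\qquad m\Gamma=I(K;\mathbf y|S,V).$$

Then

$$h(q)\le\Gamma+\bar h\left(\frac{2L}{\epsilon^2}+\frac{2\Delta}{\delta\epsilon^3}\right),\tag{6}$$

$$(1-\epsilon^2)c(q)\le L+\epsilon^2\Gamma+\bar h\left(\sqrt{\frac\Delta{2\delta\epsilon}}\right),\tag{7}$$

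$$h(q)-h(p)\le\Delta+\frac{4\delta(L+\Gamma)}{p^3\epsilon^3}.\tag{8}$$

*Proof:* We isolate a component of the noise about which the receiver learns little when $\Delta$ is small. This will imply that he learns little about a typical bit of the whole noise.

Let $\mathbf z=\mathbf x\oplus\mathbf y$, and put

$$\theta=\frac\delta{1-2p}<\frac12,\qquad\theta_0=\frac{p\theta}{1-q},\qquad\theta_1=\frac{(1-p)\theta}q.$$

Using new independent randomness, generate a binary vector $\boldsymbol\nu$ by setting $\nu^i=1$ with probability $\theta_{z^i}$. Then $\boldsymbol\nu$ and $\mathbf z\oplus\boldsymbol\nu$ are independent of each other and of $(S,V)$. Their entries are i.i.d. with means $\theta$ and $p$ respectively. So we may take $\mathbf x'=\mathbf y\oplus\boldsymbol\nu$.

Since $\boldsymbol\nu$ is independent of $K$ given $(S,V,\mathbf y)$, we have $I(\boldsymbol\nu;K|V,\mathbf y)\le I(S;K|V,\mathbf y)$. Therefore

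$$I(\boldsymbol\nu;K,V,\mathbf y)=H(\mathbf y|V)-H(\mathbf x'|V)+I(\boldsymbol\nu;K|V,\mathbf y)\le m\Delta.$$

Let $J$ be an independent uniform index, and set

$$(X,Y,Z,N)=(x^J,y^J,z^J,\nu^J),\qquad W=(J,K,V,y^1,\dots,y^{J-1}).$$

The chain rule and the independence of the $\nu^i$ give

$$I(N;W,Y)\le\Delta,\qquad I(X;Y|W)\le L,\tag{9}$$

$$H(Y|W)\ge H(Y|W,X)\ge\tfrac1mH(\mathbf y|K,S,V)=h(q)-\Gamma.\tag{10}$$

Let $\pi=\Pr(Z=1|W,Y)$ and $\beta=\mathbb E(\pi-q)^2$. The Markov chain $N-Z-(W,Y)$ gives

$$\Pr(N=1|W,Y)=\theta+(\theta_1-\theta_0)(\pi-q)\in[\theta_0,\theta_1].$$

By (2) and (9),

$$\Delta\ge\frac{(\theta_1-\theta_0)^2}{2\theta_1}\,\beta=\frac{\theta(1-p-q)^2}{2q(1-q)^2(1-p)}\,\beta\ge2\delta\epsilon\beta.\tag{11}$$

The last step uses $q(1-q)\le1/4$ and $(1-p-q)^2\ge(1-2p)(1-2q)$.

Next, let $a=\Pr(Y=1|W)$ and $\pi_y=\Pr(Z=1|W,Y=y)$, taking $\pi_y=q$ when it is undefined. Write $\epsilon=d+e$, where $d=1-\pi_0-\pi_1$ and $e=\pi_0+\pi_1-2q$. Here $d$ is the difference between the two values of $\Pr(X=1|W,Y)$ at a given $W$. By (2) and the Cauchy–Schwarz inequality respectively,

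$$2\,\mathbb E[a(1-a)d^2]\le I(X;Y|W),\qquad\mathbb E[a(1-a)e^2]\le\beta.$$

As $\epsilon^2\le2d^2+2e^2$, we obtain

$$\epsilon^2\,\mathbb E\operatorname{Var}(Y|W)\le I(X;Y|W)+2\,\mathbb E\big(\Pr(Z=1|W,Y)-q\big)^2.\tag{12}$$

The derivation of (12) used only $Z=X\oplus Y$. Hence (12) also holds with $X$ and $Y$ exchanged.

To prove (6), note that $\min(a,1-a)\le2a(1-a)$. Jensen's inequality, (9) and (12) give

$$H(Y|W)\le\bar h\big(2(L+2\beta)/\epsilon^2\big).$$

Now apply (10) and (11).

To prove (7), let $a'=(1-a)q+a(1-q)$. By (1), $c(a')\le\epsilon^2c(a)$. Also $\Pr(X=1|W)=(1-a)\pi_0+a(1-\pi_1)$, and its mean absolute difference from $a'$ is at most $\sqrt\beta$. Using $|h(r)-h(s)|\le\bar h(|r-s|)$ and Jensen's inequality,

$$H(X|W)\ge1-\epsilon^2\big(1-H(Y|W)\big)-\bar h(\sqrt\beta).$$

Moreover, $L\ge H(X|W)-H(Z|W,Y)\ge H(X|W)-h(q)$. Again apply (10) and (11).

To prove (8), note from (10) that $I(Z;W,X)\le\Gamma$. Then (2) and the exchanged form of (12) give

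$$\mathbb E[\pi(1-\pi)]=\mathbb E\operatorname{Var}(X|W,Y)\le\mathbb E\operatorname{Var}(X|W)\le(L+\Gamma)/\epsilon^2.$$

The upper bound in (2), together with $1-\theta_1=p(1-\theta)/q$, yields

$$I(N;Z|W,Y)\le\frac{2\theta_1^2}{\theta_0(1-\theta_1)}\,\mathbb E[\pi(1-\pi)]\le\frac{4\theta(L+\Gamma)}{p^3\epsilon^2}.$$

Finally, $h(q)-h(p)=I(N;Z)=I(N;W,Y)+I(N;Z|W,Y)$, and $\theta\le\delta/\epsilon$. ∎

### B. Comparing Two Attacks

Let $T(\mathbf u)=\sum_i\lambda_ic(u_i)$. For a given round $j$, let $T_s$ be the part of this sum over the later rounds in which the sender of round $j$ speaks. Let $T_r$ be the part over the remaining later rounds.

*Theorem 3 (Outer bound):* For any $w$, we have $\mathcal R\le T(\mathbf u)$ for every feasible $\mathbf u$. Moreover, let $\mathbf u$ and $\mathbf u'$ be feasible vectors that agree before round $j$, with $0<p=u'_j<q=u_j<1/2$. Then (6), (7) and (8) hold with

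$$\Delta=\frac{T(\mathbf u')-\mathcal R+T_s}{\lambda_j},\qquad L=\frac{T(\mathbf u)-\mathcal R}{\lambda_j},\qquad\Gamma=\frac{T_s+T_r}{\lambda_j},\tag{13}$$

where $T_s$ and $T_r$ are computed from $\mathbf u$.

*Proof:* The right sides of (6)–(8) are continuous, and are nondecreasing in $\Delta$, $L$ and $\Gamma$. We may therefore replace $\mathcal R$ by an admissible rate $R$. By scaling both vectors by $1-\eta$ and letting $\eta\to0$, we may also assume that they are strictly feasible.

The *state* of a party consists of its private randomness, the shared secret if there is one, and the words it has received. Let $S_i$ and $V_i$ be the states of the sender and receiver just before round $i$. The two initial states have mutual information $o(n)$. Under the attack $\mathbf u$, round $i$ increases the mutual information between the states by

$$I(S_i;\hat{\mathbf x}_i|V_i)=H(\hat{\mathbf x}_i|V_i)-n_ih(u_i)\le n_ic(u_i).\tag{14}$$

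Let $A$ and $B$ be the final states of the sender and receiver of round $j$, and let $K$ be the key computed from $B$. By Lemma 1,

$$I(A;B)=I(A;K)+I(A;B|K)\ge nR+I(A;B|K)-o(n).$$

Summing (14) gives

$$\sum_i\big(n_i-H(\hat{\mathbf x}_i|V_i)\big)+I(A;B|K)\le n\big(T(\mathbf u)-R\big)+o(n).\tag{15}$$

Every term on the left is nonnegative, so $R\le T(\mathbf u)$. This is the usual cut-set bound.

Now apply Lemma 2 under the attack $\mathbf u$, with $S=S_j$, $V=V_j$ and $\mathbf y=\hat{\mathbf x}_j$. It suffices to bound its three quantities by the values in (13), up to $o(1)$.

For $L$, use $I(S;\mathbf y|K,V)\le I(A;B|K)$ and (15).

For $\Delta$, observe that $(S,V)$ has the same law under $\mathbf u$ and $\mathbf u'$. Under $\mathbf u'$, the word received in round $j$ plays the role of $\mathbf x'$. So (15), applied to $\mathbf u'$, gives

$$n_j-H(\mathbf x'|V)\le n\big(T(\mathbf u')-R\big)+o(n).$$

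Under $\mathbf u$, each later word $\hat{\mathbf x}_i$ reaching the receiver has entropy at most $n_i$. Its conditional entropy given everything earlier is $n_ih(u_i)$. Hence the chain rule gives

$$I(S;K|V,\mathbf y)\le I(S;B|V,\mathbf y)\le nT_s+o(n).$$

For $\Gamma$, we have $I(K;\mathbf y|S,V)\le H(K|S)$. Since $H(K|A)=o(n)$,

$$\begin{aligned}H(K|S)&\le I(A;B|S)+o(n)\\&\le I(A;B)-I(S;V,\mathbf y)+o(n)\le n(T_s+T_r)+o(n).\end{aligned}\tag{16}$$

The last step sums (14) over $i>j$. ∎

*Proof of Theorem 1 (upper bounds on $\mathcal R$):* The vector $\mathbf u'=(\tau,\tau)$ shows that $\gamma=c(\tau)-\mathcal R$ is nonnegative. This completes part 1.

For small $\delta>0$, take $j=1$ and

$$\mathbf u=(\tau+\delta,\ \tau-\lambda_1\delta/\lambda_2),\qquad\sigma=T(\mathbf u)-c(\tau).\tag{17}$$

The first-order terms in $\sigma$ cancel. So $0\le\sigma=O(\delta^2)$, uniformly for $\tau$ in a compact subset of $(0,1/2)$. Here $T_s=0$ and

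$$\lambda_1h(q)-T_r=\lambda_1-T(\mathbf u)=g-\sigma.$$

Thus (6) becomes

$$g-\sigma\le\lambda_1\bar h\left(\frac{2(\gamma+\sigma)}{\lambda_1\epsilon^2}+\frac{2\gamma}{\lambda_1\delta\epsilon^3}\right).\tag{18}$$

If $\gamma=0$, then letting $\delta\to0$ gives $g\le0$. This proves part 2.

For part 3, define $\alpha<1/2$ by $\lambda_1h(\alpha)=g/2$, so that $\alpha=\Theta(g/\log(1/g))$. Take $\delta$ to be a small constant multiple of $\sqrt\alpha$, such that $\sigma\le\lambda_1\epsilon^2\alpha/4\le g/2$. The argument of $\bar h$ in (18) must then be at least $\alpha$, and $\sigma$ contributes at most $\alpha/2$ to it. Hence $\gamma=\Omega(\alpha\delta)=\Omega(\alpha^{3/2})$.

For part 4, take $j=1$, $\mathbf u=(q,0)$ and $\mathbf u'=(p,1/2)$, where

$$q=\tau/\lambda_1,\qquad p=(\tau-\lambda_2/2)/\lambda_1.$$

For small $\lambda_2$ we have $0<p<q<1/2$ and $\delta=\lambda_2/(2\lambda_1)$. Since $\mathcal R\ge\lambda_1c(q)$, (13) gives $L,\Gamma\le\lambda_2/\lambda_1$. It also gives $\Delta=c(p)-\mathcal R/\lambda_1$. Then (8) yields

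$$\mathcal R\le\lambda_1c(q)+\frac{4\lambda_2^2}{\lambda_1p^3\epsilon^3},$$

which completes the proof. ∎

## V. EXTENSIONS

### A. Informed Adversaries

Call Eve *informed* if she sees each transmitted word and may flip any bits, up to $t$ in total. For message transmission, a short secret unknown to her restores the capacity of the random-error channel [11]. A note in [1, Section IV] suggests that a small private key likewise makes her no stronger than a random attacker in key agreement.

Read as a statement about capacity, this fails whenever $h(\tau)\le\lambda_2$, by Theorem 1 and the next result. The reason is that an informed Eve can imitate random noise while steering Bob's received word into a small set.

*Theorem 4:* Let $w=2$, $\lambda_1,\lambda_2>0$ and $0<\tau<1/2$. Let $\mathcal R'$ be the capacity, in the sense of Definition 1, against an informed Eve when the parties share a secret of $o(n)$ bits. Then $\mathcal R'<1-h(\tau)$.

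*Proof:* Let $R$ be admissible against an informed Eve. She can use random attacks, so (15) and (16) remain valid. Fix strictly feasible vectors $\mathbf u=(q,v)$ and $\mathbf u'=(p,v')$ with $0<p<q$. Under $\mathbf u$, let $S=S_1$, $\mathbf y=\hat{\mathbf x}_1$ and $K=K_2$.

We apply Lemma 2 with $V$ constant. Since $K$ is a function of $(V_1,\mathbf y)$,

$$I(S;K|\mathbf y)\le I(S,\mathbf y;V_1)=I(S;V_1)=o(n).\tag{19}$$

Also $H(\mathbf x')\ge H(\mathbf x'|V_1)$ and $I(S;\mathbf y|K)\le I(A;B|K)$. As before, (15) therefore gives

$$\lambda_1\Delta\le T(\mathbf u')-R+o(1),\qquad\lambda_1L\le T(\mathbf u)-R+o(1).$$

To improve the bound on $\Gamma$, we use the strong functional representation lemma [12, Theorem 1]. It provides a finite-valued $Q$, independent of $\mathbf x_1$, and a function $f$ such that $\mathbf y=f(\mathbf x_1,Q)$ and

$$H(\mathbf y|Q)\le I(\mathbf x_1;\mathbf y)+\log\big(I(\mathbf x_1;\mathbf y)+1\big)+4\le n_1c(q)+o(n).$$

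Let Eve draw $Q$ independently of the parties, replace $\mathbf x_1$ by $f(\mathbf x_1,Q)$, and apply BSC$(v)$ to the reply. The parties' variables then have the same law as under $\mathbf u$.

Make her stop before she exceeds $t$ flips. This changes the outcome with probability $o(1)$, and every fixed value of $Q$ now defines a permitted informed attack. By Definition 1 and Fano's inequality, $H(K|Q)\ge nR-o(n)$ in the experiment without stopping. Hence

$$H(K|\mathbf y)\ge H(K|Q)-H(\mathbf y|Q)\ge nR-n_1c(q)-o(n).$$

Together with (16) and (19), this gives

$$n_1\Gamma=H(K|S)-H(K|\mathbf y)+I(S;K|\mathbf y)\le n\big(T(\mathbf u)-R\big)+o(n).$$

Now pass to the limit in (6) as in Theorem 3, with $\mathbf u'=(\tau,\tau)$ and $\mathbf u$ as in (17). Writing $\gamma=c(\tau)-\mathcal R'\ge0$, we obtain (18) with its left side replaced by $\lambda_1h(\tau+\delta)-\gamma-\sigma$. If $\gamma=0$, letting $\delta\to0$ gives $\lambda_1h(\tau)\le0$, a contradiction. ∎

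### B. Multiple Rounds

We return to random attacks, and allow any number of rounds of any lengths.

*Theorem 5:* Suppose that each party transmits on half of the links, that $0<\tau<1/2$, and that $\mathcal R=1-h(\tau)$. Then

$$w\ge4\log\frac1{1-2\tau}-7.$$

*Proof:* Put $\epsilon_0=1-2\tau$. The claim is trivial unless $\epsilon_0\le1/4$. Name the parties so that Bob speaks last.

Consider a round $j$ in which Alice speaks. Let $a\ge0$ and $b>0$ be the sums of $\lambda_i$ over the later rounds of Alice and Bob respectively. Set

$$\rho=\frac{a+b}b,\qquad\rho'=\frac{\lambda_j+a+b}b.$$

Suppose that $\rho\le2$, and define $v\ge1/4$ by $1-2v=\rho\epsilon_0$. Then $a/2+bv=(a+b)\tau$.

Take $\mathbf u'=(\tau,\dots,\tau)$. Let $\mathbf u$ equal $\tau$ before round $j$ and $\tau+\delta$ in round $j$. Let it equal $1/2$ in Alice's later rounds and $v-\lambda_j\delta/b$ in Bob's. This vector is feasible for small $\delta$, and (13) gives $\Delta=0$. As $\delta\to0$,

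$$\lambda_jL\to b\,c(v)-(a+b)c(\tau),\qquad\lambda_j\Gamma\to b\,c(v).$$

So (7) implies

$$(1-\epsilon_0^2)\,\rho'\,c(\tau)\le(1+\epsilon_0^2)\,c(v).$$

By (1), $c(v)\le\rho^2(1+4\epsilon_0^2)c(\tau)$. Therefore

$$\ln\rho'\le2\ln\rho+7\epsilon_0^2.\tag{20}$$

Now scan the rounds backwards, keeping track of the ratio of all links scanned to Bob's links scanned. The ratio starts at 1 and ends at 2. Bob's rounds do not increase it, and Alice's rounds obey (20) as long as it is at most 2.

Suppose it first reaches or exceeds 2 at Alice's $k^{th}$ round from the end. Iterating (20) gives $\ln2\le7\epsilon_0^2(2^k-1)$. Hence $k\ge2\log(1/\epsilon_0)-3.5$, and $w\ge2k$. ∎

## VI. CONCLUSION

Under random errors, the two-round rate of Chan, Cai and Grant can be raised to the Shannon bound exactly when $h(\tau)\le\lambda_2$. Past this threshold the capacity falls below the bound with exponent $3/2$, and a very short reply gives no first-order gain over direct key transmission. The outer bound behind these results also separates informed from random attacks when $h(\tau)\le\lambda_2$, and bounds from below the number of rounds needed to attain the Shannon bound.

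We have not determined the exact capacity for $h(\tau)>\lambda_2$, or the logarithmic factor in Theorem 1. We also do not know whether, with equally many links in each direction, some finite number of rounds attains the Shannon bound for each $\tau<1/2$.
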